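# The Memory Price of Task Confusion in Pretrained Class-Incremental Learning: From Quadratic Replay to Prototypes in Two Sharp Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

In class-incremental learning (class-IL) no two tasks are seen together, so whatever distinguishes them must pass through memory. We determine how much memory this takes on a frozen backbone. Suppose that $N$ classes are separated by a linear head with constant margin, so that joint training needs only $\tilde O(N)$ bits. We require a fixed error below $1/2$ on every task.

With one class per task, the optimal memory has exactly three phases: $\tilde\Theta(N^2)$, $\tilde\Theta(N^{3/2})$ and $\tilde\Theta(N)$. The transitions occur where the distance between the convex hulls of classes reaches one half of the class radius, and then one full radius. We give the corresponding law for every task size. The lower bounds hold for all learners, discriminative or generative. The upper bounds use only randomly chosen exemplars.

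For classes dominated by a Gaussian, we also locate two sharp thresholds in the Mahalanobis margin $\gamma$ between class means. Memory stays quadratic up to $\gamma=2\ln N$, then drops by a factor $e^{\Theta(\gamma)}$, and becomes nearly linear at $\gamma=4\ln N$.

## 1 Introduction

On a frozen pretrained backbone, a class-IL method typically keeps a fixed amount of information per class: a mean, a covariance, or a few exemplars [Rebuffi et al., 2017; Hayes and Kanan, 2020; Goswami et al., 2023]. Such methods often come close to joint training.

The theory of task confusion explains part of this success. Khademi Nori and Kim [2024] show that minimising within-task losses leaves the between-task losses unminimised, while ideal generative classifiers avoid the problem. Khademi Nori and Wang [2026] bound the remaining confusion of Gaussian prototype heads by a quantity of order $Ne^{-\gamma/8}$, where $\gamma$ is a Mahalanobis margin. These results concern particular heads and do not count memory. They leave open whether another learner could succeed with a smaller margin, and what it would have to store.

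**This paper.** We study the best possible learner. We assume that joint training succeeds and ask how many bits a sequential learner needs to remain accurate on every task. Normalise the classes to have radius at most one, and let their convex hulls be at distance at least $\Delta$. For $T$ tasks and $N$ classes, the optimal memory per class is, up to logarithmic factors,

$$
n^\star=\begin{cases}
T, & \Delta\le \tfrac12,\\[2pt]
\min\{T,\sqrt N\}, & \tfrac12<\Delta\le 1,\\[2pt]
1, & \Delta>1.
\end{cases}\tag{1}
$$

Joint training needs $O(\ln N)$ bits per class in all three cases. Thus $n^\star$ is the price of never seeing two tasks together.

**Contributions and findings.** **(1)** Matching upper and lower bounds for (1), including both boundary values of $\Delta$ (§3). **(2)** A way of training on a replay buffer that attains the square-root phase. **(3)** A limitation of mean-and-covariance methods: for every $\Delta<1$, they can be forced to error nearly $1/2$ on some class. **(4)** The thresholds $2\ln N$ and $4\ln N$ for the Mahalanobis margin (§4). By comparison, the bound $Ne^{-\gamma/8}$ becomes informative only at $8\ln N$.

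**Related work.** The closest lower bound is due to Chen, Papadimitriou and Peng [2022], who also require accuracy on every task. For a specially constructed hypothesis class, they show that continual learning multiplies memory by the number of tasks. Our Lemma 3.5 is a variant of their three-party communication problem, and our first phase realises their phenomenon with a linear head. They do not consider margins.

Dagan, Kur and Shamir [2019] bound the streaming memory of binary linear separation in terms of dimension. Evron et al. [2023] analyse sequential max-margin training. Knoblauch and Diethe [2026] show that memory depends on the structure of the task family. Xu [2027] obtains an exponent $3/2$, in the dimension, for protective regression updates.

Our reweighting of tasks comes from collaborative learning [Blum et al., 2017; Nguyen and Zakynthinou, 2018]. There the learner can request more data from a difficult task, whereas here it must fill its buffer before it knows which tasks will be difficult. To our knowledge, the intermediate phase and the thresholds for memory growth in $N$ are new.

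## 2 Preliminaries

There are $N=TC$ classes, divided into $T\ge2$ tasks $\mathcal Y^{(1)},\dots,\mathcal Y^{(T)}$ of size $C$. Class $i$ has feature law $P_i$ on $\mathbb R^d$ and mean $\mu_i$. The dimension is arbitrary. Features are whitened by a fixed matrix, so Euclidean distances below are Mahalanobis distances. The error of a classifier $\hat y$ on task $t$ is

$$
\operatorname{err}_t(\hat y)=\frac1C\sum_{i\in\mathcal Y^{(t)}}P_i\big(\hat y(x)\ne i\big).
$$

**Assumption 2.1 (Joint separability).** All features satisfy $\|x\|\le B$, where $B\ge1$. There are weights and biases with $\|(w_i,b_i)\|\le B$ such that

$$
\langle w_i,x\rangle+b_i\ \ge\ \langle w_j,x\rangle+b_j+1
\qquad\text{for all } x\in\operatorname{supp}P_i,\ j\ne i .
$$

**Definition 2.2 (Learners and memory).** An *$m$-bit learner* visits the tasks once, in order. At stage $t$ it has unrestricted access to the laws of the classes in $\mathcal Y^{(t)}$, and it updates a state in $\{0,1\}^m$. Computation and a data-independent random seed are free. Its prediction is any measurable function of the final state, the seed and the test point.

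The learner is *$\varepsilon$-accurate* on a family $\mathcal F$ of instances if $\mathbb E\operatorname{err}_t\le\varepsilon$ for every instance in $\mathcal F$ and every task $t$. The least $m$ for which such a learner exists is $m^\star(\mathcal F,\varepsilon)$.

This definition covers regularisation, replay, generative classifiers and analytic heads. Using expectations loses little. By Hoeffding's inequality, the plurality vote of $O(\varepsilon^{-2}\ln N)$ independent $(\varepsilon/4)$-accurate learners has error at most $\varepsilon$ on all tasks simultaneously, with probability at least $1-1/N$.

| Symbol | Meaning |
|---|---|
| $\Delta$ | Distance between class hulls, in units of the class radius |
| $\gamma$ | Squared Mahalanobis distance between class means |
| $m^\star$ | Optimal total memory, in bits |
| $n^\star$ | The per-class rate in (1) |

## 3 Pretrained Representations and the Three-Phase Theorem

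**Definition 3.1 (Hull margin).** The family $\mathcal H(\Delta)$ consists of the instances satisfying Assumption 2.1 in which each class lies in some ball of radius one, and the convex hulls of any two class supports are at distance at least $\Delta$.

**Guarding a few classes.** Fitting a head takes about $N$ examples. If a few classes turn out to be difficult, nearly all those examples may have to come from them, and a small buffer will not contain enough. We handle these classes separately, by giving each a region in which it overrides the head.

**Definition 3.2 (Guards).** A family has *$(n,s,\delta)$-guards* if there is a procedure with the following property. Given any set $S$ of at most $s$ classes and $n$ fresh exemplars of every class, it returns regions $R_i$, $i\in S$, such that

$$
\mathbb E\,P_i(x\notin R_i)\le\delta\quad\text{for } i\in S,
\qquad
\mathbb E\,P_j\Big(x\in\bigcup_{i\in S\setminus\{j\}}R_i\Big)\le\delta\quad\text{for all } j .
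$$

**Lemma 3.3 (Guarded replay).** *Under Assumption 2.1, suppose that $(n,s,\delta)$-guards exist, or that $s\le C$ and $n=0$. Then*

$$
O\!\left(\frac{\ln T}{\delta^2}\Big(n+\frac{B^4N}{\delta s}+\ln\frac N\delta\Big)\right)
$$

*independent exemplars per class suffice to build a classifier with $\mathbb E\operatorname{err}_t\le5\delta$ for every $t$.*

**Lemma 3.4 (Guards from the hull margin).** *If $\Delta>1/2$, then $\mathcal H(\Delta)$ has $(O(s/\delta),s,\delta)$-guards for every $s\ge1$. If $\Delta>1$, it has $(O(1/\delta),N,\delta)$-guards. The constants depend only on $B$ and $\Delta$.*

**Hiding the difficult classes.** In the lower bounds, the early tasks form $K$ groups. The $J$ late classes conflict with one of these groups, and the learner discovers which one only after the early data are gone.

**Lemma 3.5 (Hidden target).** *Let $U\ge2$. Draw $X_{k,j}\in[U]$ for $k\in[K]$, $j\in[J]$, and draw $k^*\in[K]$, all independently and uniformly. Put $X_j^*=X_{k^*,j}$. Given these variables, draw $Y_{j,r}$ independently and uniformly from $[U]\setminus\{X_j^*\}$ for $j\in[J]$, $r\in[K]$.*

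*Let $M$ be an $m$-bit function of $X$, and let $M'$ be an $m$-bit function of $(M,k^*,Y)$. For independent uniform $j$ and $r$, the laws of*

$$
(M',k^*,j,X_j^*)\qquad\text{and}\qquad(M',k^*,j,Y_{j,r})
$$

*are within total variation distance $\sqrt{2\xi}$, where $\xi=\dfrac{m}{JK}+\dfrac{K}{U-1}$.*

These lemmas give the main result. All proofs are in Appendix A.

**Theorem 3.6 (Three phases).** *Fix $B\ge6$, $\Delta\in(0,B]$ and $\varepsilon\in(0,1/2)$. For all sufficiently large $N$ and every factorisation $N=TC$ with $T\ge2$,*

$$
\Omega(Nn^\star)\ \le\ m^\star(\mathcal H(\Delta),\varepsilon)\ \le\ O(Nn^\star\ln^3N),
$$

*where $n^\star$ is given by (1). The constants depend only on $B$, $\Delta$ and $\varepsilon$. The upper bound is attained by storing sketches of $O(n^\star\ln^2N)$ random exemplars per class. A jointly trained classifier attains the same accuracy with $O(N\ln N)$ bits for every $\Delta$.*

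**Reading the exponent.** When $\Delta>1/2$, guarding $s$ classes costs about $s$ exemplars from each rival. The unguarded classes then need about $N/s$ exemplars each. The two costs balance at $s=\sqrt N$. When $\Delta>1$, guarding costs the rivals nothing. When $\Delta\le1/2$, no representation of the past improves on unguarded replay by more than logarithmic factors.

**Corollary 3.7 (Mean-and-covariance methods).** *Fix $\Delta<1$ and $B\ge6$, and let $C=1$. There is a dimension $d=O(\ln N)$ in which every learner storing $d^{O(1)}$ bits per class has expected error at least $1/2-o(1)$ on some class of some instance in $\mathcal H(\Delta)$.*

The corollary applies to Gaussian generative classifiers stored at polynomial precision. All errors counted in its proof are predictions of the wrong task. Thus the immunity of generative classifiers to task confusion does not survive a fixed budget per class.

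## 4 Mahalanobis Margin Analysis

We now replace the hull condition by a condition on class means, together with a tail assumption. Let $G$ be a standard Gaussian vector. A random vector $Z$ is *dominated* if $\mathbb E\varphi(Z)\le\mathbb E\varphi(G)$ for every convex $\varphi$.

**Assumption 4.1 (Gaussian domination).** For every class $i$, the vector $x-\mu_i$ with $x\sim P_i$ is dominated.

This holds, for example, for unit-covariance Gaussians conditioned on convex sets [Hargé, 2004]. It implies the usual sub-Gaussian tail bound

$$
P_i\big(\langle x-\mu_i,u\rangle\ge a\big)\le e^{-a^2/2}
\qquad(\|u\|=1,\ a\ge0).\tag{2}
$$

Let $\mathcal G(\gamma)$ consist of the instances with $C=1$ that satisfy Assumption 2.1 with $B=\ln N$, satisfy Assumption 4.1, and have $\|\mu_i-\mu_j\|^2\ge\gamma$ for all $i\ne j$.

**Theorem 4.2 (Two Mahalanobis thresholds).** *Fix $\varepsilon\in(0,1/2)$ and $\alpha>0$. Put $\gamma=\alpha\ln N$ and $m^\star=m^\star(\mathcal G(\gamma),\varepsilon)$. As $N\to\infty$:*

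1. *If $\alpha<2$, then $m^\star=N^{2+o(1)}$.*
2. *If $2<\alpha<4$, then $N^{2-o(1)}e^{-\gamma/4}\le m^\star\le N^{2+o(1)}e^{-\gamma/32}$.*
3. *If $\alpha>4$, then $m^\star=N^{1+o(1)}$.*

The proof is in Appendix B. Parts 1 and 2 also hold for the larger family defined by (2) alone.

**Diagnostic content.** The relevant quantity is $\gamma/\ln N$. Below $2$, improving the backbone does not change the worst-case memory exponent. At $2$ the exponent drops discontinuously. Above $4$, it suffices to use nearest-mean heads whose biases are chosen, with randomisation, from a small buffer. The improvement from $8\ln N$ to $4\ln N$ corresponds to the classical gap between the union bound and capacity for orthogonal signals [Gallager, 1968].

## 5 Limitations and Conclusion

**Limitations.** The results are asymptotic and worst-case, and we report no experiments. They assume a frozen backbone, one pass and joint separability. They concern accuracy on every task: for average accuracy, the perceptron step of Lemma 3.3 needs only $O(\ln N)$ exemplars per class when $B$ is fixed.

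In §4, the margin is measured in the metric of a dominating Gaussian, whose covariance can exceed the class covariances. We locate both thresholds there, but do not determine the exact exponent between them.

**Conclusion.** Task confusion has a memory price that no choice of head or training rule can avoid. Pretraining lowers that price in two steps. With one class per task, the requirement falls from about $N$ exemplars per class to about $\sqrt N$, and then to a polylogarithmic number.

## A Proofs from Section 3

### A.1 Proof of Lemma 3.3 (Guarded Replay)

All computations take place after the last task. An exemplar is *fresh* if it has been stored but not yet used.

**Step 1: Reduction to a weighted average.** Suppose that, for every positive probability vector $\lambda$ on tasks, some procedure uses $n_0$ fresh exemplars per class and returns $\hat y$ with

$$
\mathbb E\sum_t\lambda_t\operatorname{err}_t(\hat y)\le\varepsilon_0.\tag{3}
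$$

Run $L=\lceil\delta^{-2}\ln T\rceil$ rounds. In round $\ell$, apply the procedure to the current weights $\lambda^\ell$ to obtain $\hat y_\ell$. Evaluate $\hat y_\ell$ on one more fresh exemplar per class, and let $z_{\ell,t}\in[0,1]$ be the fraction misclassified in task $t$.

Choose the weights by the exponential-weights rule. For every sequence of values in $[0,1]$ and every $t$, it guarantees

$$
\sum_{\ell}z_{\ell,t}\le\sum_\ell\langle\lambda^\ell,z_\ell\rangle+\sqrt{(L/2)\ln T}
$$

[Cesa-Bianchi and Lugosi, 2006, Theorem 2.2]. Given $\hat y_\ell$ and the earlier rounds, $z_{\ell,t}$ has mean $\operatorname{err}_t(\hat y_\ell)$. Taking expectations shows that a uniformly chosen $\hat y_\ell$ has expected error at most $\varepsilon_0+\delta$ on every task. The construction uses $L(n_0+1)$ exemplars per class.

It remains to establish (3) with $\varepsilon_0=4\delta$. Give each class $i\in\mathcal Y^{(t)}$ the weight $\omega_i=\lambda_t/C$, and put $S=\{i:\omega_i>1/s\}$. Then $|S|\le s$, and $S$ is empty when $s\le C$.

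**Step 2: The classes outside $S$.** Run the multiclass perceptron from zero. On a mistake, it adds $(x,1)$ to the row of the true class and subtracts $(x,1)$ from the row of the predicted class.

Each update increases the inner product with the head of Assumption 2.1 by at least one. It increases the squared Frobenius norm by at most $2(B^2+1)\le4B^2$. The reference head has squared norm at most $NB^2$, so Cauchy–Schwarz bounds the number of mistakes by $4NB^4$.

Draw $Q=\lceil4NB^4/\delta\rceil$ class labels independently from $\omega$. Skip labels in $S$. For every other label, feed the perceptron a fresh exemplar of that class. Let $\hat y_0$ be the hypothesis held just before a uniformly chosen draw. With an unlimited supply of exemplars, the mistake bound gives

$$
\mathbb E\sum_{i\notin S}\omega_iP_i(\hat y_0(x)\ne i)\le 4NB^4/Q\le\delta .
$$

A class outside $S$ is requested a binomial number of times, with mean at most $Q/s$. Supply $n_1=\lceil6Q/s+\log_2(N/\delta)\rceil$ exemplars per class. By the Chernoff bound, some supply runs out with probability at most $N2^{-n_1}\le\delta$. With this finite supply, the displayed error is therefore at most $2\delta$.

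**Step 3: Adding the guards.** Construct guards for $S$. If $x$ lies in some $R_i$, predict any such $i$. Otherwise predict $\hat y_0(x)$. A point of class $j$ can be misclassified only if:

- it lies in the guard of another class;
- $j\in S$ and the point misses $R_j$; or
- $j\notin S$ and $\hat y_0$ errs.

These events contribute at most $\delta$, $\delta$ and $2\delta$ to (3). Taking $n_0=n+n_1$ proves the lemma. ∎

### A.2 Proof of Lemma 3.4 (Guards from the Hull Margin)

Let $H_i$ be the convex hull of class $i$, and let $\tau\in(0,1/2]$. The potential arguments in the first two steps are those of Bădoiu and Clarkson [2003] and Gilbert [1966].

**Step 1: One centre for each guarded class.** Let $x_1,x_2,\dots$ be independent draws from $P_i$. Let $c^{(v)}$ and $r_v\le1$ be the centre and radius of the smallest ball containing $x_1,\dots,x_v$.

The centre is a convex combination of sample points on the boundary of that ball. In particular, it lies in $H_i$. Averaging the squared distances from those points to $c^{(v+1)}$ gives

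$$
r_{v+1}^2\ge r_v^2+\|c^{(v+1)}-c^{(v)}\|^2 .
$$

If $\|x_{v+1}-c^{(v)}\|>1+\tau$, the centre must move by more than $\tau$. This happens for at most $\tau^{-2}$ values of $v$. Set $c_i=c^{(v)}$ for a uniform $v\in[n]$. Then

$$
\mathbb E\,P_i\big(\|x-c_i\|>1+\tau\big)\le\frac1{\tau^2n}.\tag{4}
$$

If $\Delta>1$, choose $\tau<\Delta-1$ and let $R_i$ be the ball of radius $1+\tau$ about $c_i$. No other class meets this ball. This proves the second claim.

**Step 2: One point from each rival.** Fix $c_i$ and $j\ne i$. Let $q^{(v)}\in H_j$ be the point nearest to $c_i$ in the convex hull of the first $v$ draws from $P_j$. Write $q=q^{(v)}$, and suppose that the next draw $x$ satisfies $\langle x-q,q-c_i\rangle<-\tau$. Since $\|x-q\|\le2$,

$$
\|q^{(v+1)}-c_i\|^2\le\big\|q+\tfrac\tau4(x-q)-c_i\big\|^2\le\|q-c_i\|^2-\tfrac{\tau^2}4 .
$$

The squared distance starts at no more than $4B^2$ and never increases. There are thus at most $16B^2/\tau^2$ such draws. For $q_{ij}=q^{(v)}$ with uniform $v\in[n]$,

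$$
\mathbb E\,P_j\big(\langle x-q_{ij},q_{ij}-c_i\rangle<-\tau\big)\le\frac{16B^2}{\tau^2n}.\tag{5}
$$

**Step 3: One event protects a class against all rivals.** Let $\Delta>1/2$ and $\tau=\frac12\min\{\Delta^2-\frac14,\,1\}$. Define

$$
R_i=\big\{x:\ \langle x-q_{ij},q_{ij}-c_i\rangle<-\tau\ \text{ for all } j\ne i\big\}.
$$

Suppose that $x\in H_i$ and $\|x-c_i\|\le1+\tau$. The midpoint of $x$ and $c_i$ lies in $H_i$, so for every $j\ne i$,

$$
\langle x-q_{ij},q_{ij}-c_i\rangle
=\frac{\|x-c_i\|^2}4-\Big\|q_{ij}-\frac{x+c_i}2\Big\|^2
\le\frac{(1+\tau)^2}4-\Delta^2<-\tau .
$$

Thus (4) bounds the probability that class $i$ misses its guard, with no union bound over its $N-1$ rivals. By (5), class $j$ enters another class's guard with probability at most $16B^2s/(\tau^2n)$. It suffices to take $n=\lceil16B^2s/(\tau^2\delta)\rceil$. ∎

### A.3 Proof of Lemma 3.5 (Hidden Target)

Entropies are in nats, so each state has entropy at most $m$. The rows of $X$ are independent, and $k^*$ is independent of $(X,M)$. Hence

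$$
I(X^*;M\mid k^*)=\frac1K\sum_kI(X_{k,\cdot};M)\le\frac mK .
$$

We also have $H(Y\mid X^*,M,k^*)=JK\ln(U-1)$, so

$$
I(X^*;Y\mid M,k^*)\le JK\ln\frac U{U-1}\le\frac{JK}{U-1}.
$$

The chain rule and data processing give $J\ln U-H(X^*\mid M',k^*)\le J\xi$. Similarly,

$$
JK\ln U-H(Y\mid M',k^*)\le JK\ln U-H(Y\mid k^*)+m\le\frac{JK}{U-1}+m\le JK\xi .
$$

By subadditivity of entropy, the conditional law of $X_j^*$ given $(M',k^*,j)$ has average relative entropy at most $\xi$ from the uniform law. The same holds for $Y_{j,r}$ given $(M',k^*,j,r)$.

Let $u$ be uniform on $[U]$ and independent of everything else. By Pinsker's and Jensen's inequalities, each tuple in the lemma is within total variation distance $\sqrt{\xi/2}$ of $(M',k^*,j,u)$. The triangle inequality completes the proof. ∎

### A.4 Proof of Theorem 3.6 (Three Phases)

**Step 1: The number of exemplars.** Apply Lemma 3.3 with $\delta=\varepsilon/6$.

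- For any $\Delta$, the choice $s=C$ gives $O(T\ln^2N)$ exemplars per class.
- For $\Delta>1/2$, Lemma 3.4 with $s=\sqrt N$ gives $O(\sqrt N\ln^2N)$.
- For $\Delta>1$, Lemma 3.4 with $s=N$ gives $O(\ln^2N)$.

**Step 2: From exemplars to bits.** We use a random projection [Johnson and Lindenstrauss, 1984]. Let $\Pi$ be a $D\times d$ matrix with independent $\mathcal N(0,1/D)$ entries, taken from the seed. For fixed $u,v$ and $\beta\in(0,1)$, the chi-squared tail bound and polarisation give

$$
\mathbb P\big(|\langle\Pi u,\Pi v\rangle-\langle u,v\rangle|>\beta\|u\|\|v\|\big)\le4e^{-\beta^2D/8}.
$$

Let $\Psi x$ be the point nearest to $\Pi x$ in a fixed $\beta$-net of the radius-$2B$ ball in $\mathbb R^D$. It takes $O(D\ln(B/\beta))$ bits to store.

Let $o_i$ be the centre of a unit ball containing class $i$. Let $V$ contain the head weights and, for each pair of classes, the unit normal of a separating slab of width $\Delta$. Call a point $x$ of class $i$ *good* if $\|\Pi x\|\le2B$, $\|\Pi(x-o_i)\|\le1+\beta$, and every $v\in V$ satisfies

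$$
\|\Pi v\|\le(1+\beta)\|v\|,\qquad |\langle\Pi v,\Pi x\rangle-\langle v,x\rangle|\le\beta B\|v\| .
$$

With $D=O(\beta^{-2}\ln N)$, each fixed point is bad with probability at most $N^{-7}$. By Markov's inequality, with probability at least $1-1/N$ every class has bad mass at most $N^{-5}$. Fix such a $\Pi$ and condition each class on its good points. This changes the joint law of the exemplars and the test point by $o(1)$ in total variation.

For good $x$ and $v\in V$, we have $|\langle\Pi v,\Psi x\rangle-\langle v,x\rangle|\le3\beta B\|v\|$. The images of the conditioned classes therefore have radii at most $1+2\beta$, hull distances at least $(\Delta-6\beta B)/(1+\beta)$, and score margin at least $1-6\beta B^2$.

Choose $\beta$ to be a sufficiently small constant. After rescaling, the radii are at most one and Assumption 2.1 holds with constant $O(B)$. Any strict inequality $\Delta>1/2$ or $\Delta>1$ is preserved. Step 1 applied to the images gives error at most $5\varepsilon/6+o(1)$, with $O(\ln N)$ bits per exemplar.

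For joint training, it suffices to store each $\Psi w_i$ and each $b_i$ rounded to precision $\beta$. This takes $O(N\ln N)$ bits and classifies all good points correctly.

**Step 3: A linear lower bound.** Place the classes at the points $Be_1,\dots,Be_N$, where the $e_i$ are orthonormal. Form $\lfloor N/2\rfloor$ pairs, and swap the labels within each pair according to independent fair bits. Every resulting instance lies in $\mathcal H(\Delta)$. For large $N$, an $\varepsilon$-accurate learner recovers these bits with average error bounded away from $1/2$. Fano's inequality gives $m=\Omega(N)$.

**The remaining constructions.** Put $\eta=1-2\varepsilon$ and draw $(X,k^*,Y)$ as in Lemma 3.5. The first $Ks$ classes are *early*. They are indexed by $(k,i)\in[K]\times[s]$, and each group $k$ is a union of whole tasks. The other $J=N-Ks\ge N/2$ classes are *late*.

The early laws will depend only on $X$, and the late laws only on $(k^*,Y)$. For each fixed seed, Lemma 3.5 then applies with $M$ the state after the early tasks and $M'$ the final state. All vectors $e_{k,i},f_j,g_u$ below are orthonormal.

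**Step 4: The lower bound at $\Delta=1/2$.** Take $s=C$, $K=\lfloor T/2\rfloor$ and $U=\lceil4K/\eta^2\rceil+1$. Let $i(j)\in[C]$ be the position of late class $j$ within its task. Define

$$
x(k,j,u)=e_{k,i(j)}+\frac{f_j+g_u}{\sqrt2}.
$$

Early class $(k,i)$ is uniform on the points $x(k,j,X_{k,j})$ with $i(j)=i$. Late class $j$ is the law of $x(k^*,j,Y_{j,r})$ for uniform $r\in[K]$. All radii are at most one.

The coordinate $e_{k,i}$ separates early class $(k,i)$ with gap one from every other class, except late classes $j$ for which $(k,i)=(k^*,i(j))$. For such a pair, the inner product with the unit vector $(f_j-g_{X_j^*})/\sqrt2$ is $1/2$ on the late class and at most zero on the early class. Two late classes are separated with gap one by $(f_j-f_{j'})/\sqrt2$.

Give early class $(k,i)$ the score $\langle e_{k,i},x\rangle$. Give late class $j$ the score

$$
2\big\langle e_{k^*,i(j)}+\sqrt2f_j-\sqrt2g_{X_j^*},\,x\big\rangle-2 .
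$$

The latter equals $2$ on its own class and is at most zero on all others. This head has margin one and row norms at most $\sqrt{24}$. The instance therefore belongs to $\mathcal H(1/2)$.

An $\varepsilon$-accurate learner predicts an early class at $x(k^*,j,X_j^*)$ with probability at least $1-\varepsilon$. It does so at $x(k^*,j,Y_{j,r})$ with probability at most $\varepsilon$. Lemma 3.5 gives $\sqrt{2\xi}\ge\eta$, and hence

$$
m\ge\frac{\eta^2JK}4\ge\frac{\eta^2NT}{24}.
$$

**Step 5: The lower bound at $\Delta=1$.** Take

$$
K=\Big\lfloor\min\Big\{\frac T2,\ \frac{\eta\sqrt N}{16}\Big\}\Big\rfloor .
$$

If $K<4/\eta^2$, then $\min\{T,\sqrt N\}=O(1)$ and Step 3 suffices. Otherwise put $U=s=C\lfloor T/(2K)\rfloor$. Then $s\ge N/(4K)\ge2$ and

$$
\frac K{U-1}\le\frac{8K^2}N\le\frac{\eta^2}{32}.
$$

Define $x(k,j,u)=e_{k,u}+f_j$. Early class $(k,i)$ is uniform on the points $x(k,j,i)$ with $X_{k,j}=i$. If there are none, it is the point mass at $e_{k,i}$. Late class $j$ is the law of $x(k^*,j,Y_{j,r})$ for uniform $r$. All radii are at most one.

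Two early classes are separated with gap one by an $e$-coordinate, and two late classes by an $f$-coordinate. Consider early class $(k,i)$ and late class $j$. Since $Y_{j,r}\ne X_j^*$, at most one of them contains $e_{k,i}+f_j$. If the late class omits this point, the coordinate $e_{k,i}$ separates them with gap one. If the early class omits it, the coordinate $f_j$ does.

Use zero biases and the weights

$$
w_{k,i}=3e_{k,i}\quad(k\ne k^*),\qquad
w_{k^*,i}=e_{k^*,i},\qquad
w_j=2\big(f_j-e_{k^*,X_j^*}\big).
$$

On these three kinds of class, the correct scores are $3$, $1$ and $2$, respectively. The largest incorrect scores are at most $2$, $0$ and $1$. Thus the instance belongs to $\mathcal H(1)$.

The early classes now have unequal sizes. The size $n_i=|\{j:X_j^*=i\}|$ is binomial with mean $\bar n=J/s\ge K$. Weighting class errors by $n_i/J$ instead of $1/s$ changes their expected average by at most

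$$
\mathbb E\,|n_i/\bar n-1|\le\bar n^{-1/2}\le\eta/2 .
$$

The learner consequently predicts an early class at $x(k^*,j,X_j^*)$ with probability at least $1-\varepsilon-\eta/2$. At $x(k^*,j,Y_{j,r})$ that probability is at most $\varepsilon$. Lemma 3.5 gives $\xi\ge\eta^2/8$, so

$$
m\ge\frac{\eta^2JK}{16}=\Omega\big(N\min\{T,\sqrt N\}\big).
$$

Decreasing $\Delta$ enlarges $\mathcal H(\Delta)$, so Steps 3–5 cover all cases. ∎

### A.5 Proof of Corollary 3.7

Step 5 above uses $N$ orthonormal vectors. Replace them by unit vectors in dimension $O(\beta^{-2}\ln N)$ whose pairwise inner products have absolute value at most $\beta$. Random sign vectors provide such a system.

Every point, centre, separator and weight is a combination of at most two of these vectors, with bounded coefficients. All radii and margins therefore change by $O(\beta)$. For small enough constant $\beta$, rescaling gives instances in $\mathcal H(\Delta)$.

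The information argument is unchanged. It gives $m=\Omega(N^{3/2})$ for every fixed $\varepsilon<1/2$, whereas the learner stores only $N(\ln N)^{O(1)}$ bits. ∎

## B Proofs from Section 4

### B.1 Upper Bounds in Theorem 4.2

For $i\ne j$, write

$$
u_{ij}=\frac{\mu_j-\mu_i}{\|\mu_j-\mu_i\|},\qquad p_{ij}(x)=\langle x-\mu_i,u_{ij}\rangle .
$$

**Step 1: Sketches and the quadratic bound.** Use the sketch of §A.4 with $\beta=B^{-3}$, so each vector takes $(\ln N)^{O(1)}$ bits. Store the sketched means as well as the exemplars.

In the definition of a good point, omit the conditions on class radii and separating slabs. Require instead that $\Pi$ preserve all squared distances among $x,\mu_1,\dots,\mu_N$ to relative error $\beta$, and that each $\|\Pi\mu_i\|\le2B$. The same probability bounds apply.

On good points, the sketches determine every $\|x-\mu_i\|^2$ and every $p_{ij}(x)$ to additive error $o(1)$. Conditioning on good points changes each probability below by $o(1)$. Lemma 3.3 with $s=1$ now gives $m^\star\le N^{2+o(1)}$ for every $\alpha$.

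**Step 2: Guards when $\alpha>2$.** These guards use only the stored means. Put $s=\lfloor e^{\gamma/32-\sqrt\gamma}\rfloor$ and $a=(\ln N)^{1/4}$. Let $\hat p_{ij}$ be the sketched estimate of $p_{ij}$, whose error is at most one for large $N$. For $|S|\le s$ and $i\in S$, define $R_i$ by

$$
\hat p_{ii'}(x)\le\sqrt\gamma/4\quad(i'\in S\setminus\{i\}),
\qquad
\hat p_{ij}(x)\le\sqrt\gamma-a\quad(j\ne i).
$$

By (2), class $i$ misses its guard with probability at most

$$
s\,e^{-(\sqrt\gamma/4-1)^2/2}+N\,e^{-(\sqrt\gamma-a-1)^2/2}=o(1).
$$

The second term tends to zero because $\alpha>2$.

Now fix any class $j$, and let $i_0\in S$ have the mean nearest to $\mu_j$. For $i\in S\setminus\{i_0\}$ we have $p_{ii_0}(\mu_j)\ge\sqrt\gamma/2$. Entering $R_i$ thus requires a deviation of at least $\sqrt\gamma/4-1$ from $\mu_j$ in a fixed direction.

If $i_0\ne j$, then $p_{i_0j}(\mu_j)\ge\sqrt\gamma$, so entering $R_{i_0}$ requires a deviation of at least $a-1$. Class $j$ therefore enters another class's guard with probability at most

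$$
s\,e^{-(\sqrt\gamma/4-1)^2/2}+e^{-(a-1)^2/2}=o(1).
$$

Lemma 3.3 with these guards gives the upper bound in part 2.

**Step 3: A Gaussian comparison when $\alpha>4$.** Fix $\sigma>1$ with $\alpha>4\sigma^2$. Given a positive probability vector $\lambda$ on classes, consider

$$
\hat y(x)=\arg\max_i\big\{\sigma^2\ln\lambda_i-\tfrac12\|x-\mu_i\|^2\big\}.\tag{6}
$$

This is the Bayes rule for the laws $\mu_i+\sigma G$ with prior $\lambda$. Let $\epsilon_i$ be its error on the $i$th Gaussian, and let $\phi_\sigma$ be the density of $\sigma G$. Then

$$
1-\sum_i\lambda_i\epsilon_i=\int\max_i\lambda_i\phi_\sigma(x-\mu_i)\,dx.\tag{7}
$$

We use the following theorem of Csikós [1998]. If finitely many Euclidean balls of fixed, possibly unequal, radii move continuously so that no distance between centres decreases, then the volume of their union does not decrease.

Set $\nu_i=\sqrt{\gamma/2}\,e_i\in\mathbb R^N$. Along the paths

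$$
\big(\sqrt{1-v}\,\nu_i,\ \sqrt v\,\mu_i\big)\in\mathbb R^{N+d},\qquad 0\le v\le1,
$$

all pairwise distances are nondecreasing. Each superlevel set of the integrand in (7) is a union of balls whose radii do not depend on the centres. Appending zero coordinates to all means does not change (7). Integrating over levels therefore shows that the Bayes error for the $\mu_i$ is at most that for the $\nu_i$.

For the means $\nu_i$, selecting the largest coordinate has the same error $\epsilon_*$ on every class. The largest noise coordinate is $(1+o(1))\sigma\sqrt{2\ln N}$ in probability, while the signal is $\sqrt{(\alpha/2)\ln N}$. Hence $\epsilon_*\to0$, and $\sum_i\lambda_i\epsilon_i\le\epsilon_*$ for every $\lambda$.

**Step 4: Transfer to dominated classes.** Classes with $\epsilon_i>\sqrt{\epsilon_*}$ have total weight at most $\sqrt{\epsilon_*}$. Fix any other class $i$. Up to its boundary, its decision cell in (6) has the form

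$$
\{x:\ p_{ij}(x)\le d_j\text{ for all }j\ne i\}.
$$

Since $\epsilon_i\ge\mathbb P(\sigma G_1>d_j)$ for each $j$, the number $d_*=\min_jd_j$ tends to infinity, uniformly over these classes.

The function $\psi(z)=\max_j\langle z,u_{ij}\rangle/d_j$ is convex and $1/d_*$-Lipschitz. Moreover, $\mathbb P(\psi(G)\le1/\sigma)=1-\epsilon_i\ge1/2$. Gaussian concentration about the median gives

$$
\mathbb E\big(\psi(G)-1/\sigma\big)_+\le\int_0^\infty e^{-d_*^2y^2/2}\,dy\le\frac2{d_*}.
$$

By domination, the same bound holds with $x-\mu_i$ in place of $G$. Markov's inequality then gives $P_i\big(\psi(x-\mu_i)>1-1/d_*\big)=o(1)$.

Outside this event, $x$ lies inside its cell at distance at least one from every bounding hyperplane. Its correct score exceeds every other score by at least $\sqrt\gamma$, so sketching does not change the prediction.

Thus (3) holds with $\varepsilon_0=o(1)$ and $n_0=0$. Step 1 of §A.1 needs only $O(\ln N)$ exemplars per class, which proves $m^\star\le N^{1+o(1)}$. ∎

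### B.2 Lower Bounds in Theorem 4.2

The instances in Step 3 of §A.4 lie in $\mathcal G(\gamma)$ for large $N$. They give the lower bound in part 3. For parts 1 and 2 we embed Lemma 3.5 once more.

**Step 1: Two dominated vectors.** Let $a_n$ be the expected maximum of $n$ independent standard Gaussians, so that $a_n^2=(2+o(1))\ln n$. For orthonormal $e_1,\dots,e_n$, write $\bar e_i=e_i-\frac1n\sum_le_l$.

First, $a_n\bar e_I$ is dominated when $I$ is uniform. This is immediate for $n=1$. For $n\ge2$, let $I$ be the index of the largest coordinate of $G\in\mathbb R^n$. The sum of the coordinates is independent of $I$, so symmetry gives

$$
\mathbb E[G\mid I]=\frac n{n-1}\,a_n\bar e_I .
$$

Jensen's inequality shows that this vector is dominated. Shrinking a centred vector preserves domination.

Second, any centred $Z$ whose support has diameter at most $\sqrt{2/\pi}$ is dominated. Let $V=Z-Z'$ for an independent copy $Z'$, and let $\zeta$ be an independent standard Gaussian scalar. For convex $\varphi$, Jensen's inequality and the symmetry of $V$ give

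$$
\mathbb E\varphi(Z)\le\mathbb E\varphi\big(\operatorname{sign}(\zeta)V\big)
\le\mathbb E\varphi\big(\sqrt{\pi/2}\,\zeta V\big)\le\mathbb E\varphi(G).
$$

The last inequality holds because, given $V$, the vector $\sqrt{\pi/2}\,\zeta V$ is Gaussian with covariance at most the identity.

Domination is also preserved by appending zero coordinates and by taking convex combinations of dominated vectors, whatever their dependence.

**Step 2: The instance.** For part 1 take $s=1$. For part 2 take $s=\lceil N^\rho\rceil$, with any fixed $\rho\in(\alpha/4,1)$. Put

$$
K=\lfloor N/(2s)\rfloor,\qquad J=N-Ks,\qquad U=\lceil4K/\eta^2\rceil+1,
$$

where $\eta=1-2\varepsilon$. Take jointly orthonormal vectors $h_k,e_i,f_j,g_u$, indexed by $[K],[s],[J],[U]$. For a small constant $\theta>0$, define

$$
x(k,i,j,u)=\frac B2h_k+(1-\theta)\big(a_s\bar e_i+a_J\bar f_j\big)+\frac\theta2g_u .
$$

Early class $(k,i)$ is the law of $x(k,i,j,X_{k,j})$ for uniform $j$. Late class $j$ is the law of $x(k^*,i,j,Y_{j,r})$ for independent uniform $i$ and $r$.

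After centring, each class is a convex combination of the two kinds of vector in Step 1, since the points $g_u/2$ have diameter $1/\sqrt2$. Thus Assumption 4.1 holds. All feature norms are at most $B$ for large $N$.

**Step 3: The margins.** Means with different markers $h_k$ are at squared distance at least $B^2/2$. Among the remaining pairs, the squared distances are at least:

- $(1-\theta)^2(4-o(1))\ln N$ for two late classes;
- $(1-\theta)^2(4\rho-o(1))\ln N$ for two early classes, a case that occurs only in part 2;
- $(1-\theta)^2(2-o(1))\ln(sN)$ for an early class and a late class.

In either part, all of these exceed $\alpha\ln N$ once $\theta$ is small enough and $N$ is large.

The indicator that any one of the indices $k,i,j,u$ has a given value is an affine function of $x$, with coefficient norm $O(1/\theta)$. Give early class $(k_0,i_0)$ and late class $j_0$ the respective scores

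$$
\mathbf 1[k=k_0]+\mathbf 1[i=i_0],
\qquad
2\big(\mathbf 1[k=k^*]+\mathbf 1[j=j_0]-\mathbf 1[u=X_{j_0}^*]\big)-1 .
$$

An early point has correct score $2$ and all other scores at most $1$. A late point has correct score $3$ and all other scores at most $2$. Hence the instance belongs to $\mathcal G(\gamma)$ for large $N$.

**Step 4: The memory bound.** Given $(M',k^*,j,u)$, draw $i$ uniformly and ask whether the learner predicts an early class at $x(k^*,i,j,u)$. This test accepts the first distribution in Lemma 3.5 with probability at least $1-\varepsilon$, and the second with probability at most $\varepsilon$. Therefore

$$
m\ge\eta^2JK/4=\Omega(N^2/s).
$$

With $s=1$ this proves part 1. Letting $\rho$ decrease to $\alpha/4$ proves the lower bound in part 2. ∎
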